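# The Price of History in Finding Mixed Nash Equilibria by Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsieh, Liu and Cevher reduce the search for a mixed Nash Equilibrium (NE) of a GAN to a sequence of sampling tasks. Each task involves all earlier opponents, so $T$ rounds cost $T^2$. We show that no sampling-based algorithm avoids this cost, even if it may summarize its history in any way and sample according to arbitrary scores. For $n\times n$ games the optimal cost of an $\varepsilon$-NE is $\Theta(\log^2 n/\varepsilon^4)$, and entropic Mirror Descent is asymptotically within a factor $23$ of optimal. We also determine the exact price of a short history. If each Gibbs measure may involve only $k$ opponents, then $ne^{-kC(\varepsilon)}$ operations are necessary and sufficient, up to factors polynomial in $k$, $\log n$ and $1/\varepsilon$. Here $C(\varepsilon)$ is the capacity of the binary symmetric channel with bias $\varepsilon$.

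## 1 Introduction

Mixed strategies turn the training of a Generative Adversarial Network (GAN) into a bilinear game. Hsieh, Liu and Cevher [1] solve this game by entropic Mirror Descent (MD), whose iterates are Gibbs measures over network parameters. Given a good sampler, the number of rounds is then polynomial in the number of parameters, although the number of distinct networks is exponential.

The difficulty is the history. The Gibbs measure of round $t$ depends on every opponent sampled so far, so evaluating its potential at one point takes about $t$ network evaluations. Section 4.2 of [1] notes the resulting $O(T^2)$ cost and sidesteps it with a heuristic, *Mirror-GAN*, which replaces the history by one averaged network. One could also subsample the history, reweight it, or keep only its most useful members. To our knowledge, it has not been asked whether any such shortcut can be correct.

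This paper makes the following contributions:

1. We prove that the quadratic cost is necessary. Let $T$ be the number of rounds in the guarantee of MD. For every $\kappa<1$, an efficient algorithm must make $\Omega(T)$ sampling calls that each involve more than $\kappa T$ opponents.
2. We determine, up to polynomial factors, how many operations are needed when each Gibbs measure involves at most $k$ opponents. The matching upper bound requires a new algorithm.
3. We transfer the lower bounds to smooth games in $d$ dimensions, where the optimal cost is $\tilde\Theta(d^2/\varepsilon^4)$. In contrast, an idealized Mirror-GAN is correct for concave-convex games.

**Related Work:** Strategies supported on $O(\log n/\varepsilon^2)$ actions suffice for an $\varepsilon$-NE [2, 3], and sampled multiplicative weights finds them [4, 5]. The closest lower bound is that of Klein and Young [6], who use the size of the support to show that $\Omega(\log n/\varepsilon^2)$ oracle calls are needed. Their argument says nothing about how many opponents a call must involve. Our bound is the square of theirs, and one step of our proof adapts their random-matrix argument.

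Hazan and Koren [7] show that best-response oracles require time $\tilde\Theta(\sqrt n)$. Their lower bound does not extend to samplers or to perturbed best responses [8], which are exponentially more powerful. In the matrix-vector model the complexity is $\tilde\Theta(\varepsilon^{-2/3})$ [9, 10], but one query there involves all opponents at once. Schneider and Vodrahalli [11] bound the adversarial regret of learners that recall only the last $k$ rounds. Our algorithms face a fixed game, remember everything, and choose their $k$ opponents freely.

In terms of techniques, our hard instances hide slightly biased rows among unbiased ones, as in Shamir's hide-and-seek problem [12]. The change of measure follows the pattern of Arimoto's strong converse [13], and the half-space estimate is of the kind used by Dyer, Füredi and McDiarmid [14]. Our algorithm combines MD with the pool of the double oracle method [15] and with Clarkson's idea of collecting the few violated constraints [16].

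**Notation:** A game is a matrix $A\in[0,1]^{n\times n}$. Rows are discriminators and maximize, while columns are generators and minimize. We call $(\mu,\nu)$ an $\varepsilon$-NE if
$$\operatorname{gap}(\mu,\nu):=\max_x(A\nu)_x-\min_y(\mu^\top A)_y\le\varepsilon .$$
Logarithms are natural, and $\mathrm{kl}(a\|b)$ is the relative entropy of two Bernoulli laws. We put
$$C(\varepsilon):=\mathrm{kl}\big(\tfrac{1+\varepsilon}2\,\big\|\,\tfrac12\big)\in\big[\tfrac{\varepsilon^2}2,\varepsilon^2\big],\qquad T:=\frac{\log n}{C(\varepsilon)} .$$
"With high probability" means with probability tending to $1$ as $n\to\infty$.

## 2 Problem Formulation

Section 2.1 recalls the guarantee of MD with samples. Section 2.2 defines the class of algorithms with which we compare it.

### 2.1 Preliminary: Mirror Descent with Samples

With one exact sample per player and round, the scheme of [1, Section 4.1] independently draws
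$$x_t\sim\mu_t\propto\exp\Big(\lambda\sum_{s<t}A_{xy_s}\Big),\qquad y_t\sim\nu_t\propto\exp\Big(-\lambda\sum_{s<t}A_{x_sy}\Big),\qquad t=0,1,\dots\tag{1}$$
Take $\lambda=2\operatorname{artanh}\varepsilon$ and $\psi_\pm(v)=\log(1-v+ve^{\pm\lambda})$. A random variable $X\in[0,1]$ with mean $v$ satisfies $\log\mathbb Ee^{\pm\lambda X}\le\psi_\pm(v)$. Moreover,
$$\psi_+(v)+\psi_-(v)\le2\log\cosh(\lambda/2)=\lambda\varepsilon-2C(\varepsilon).\tag{2}$$
The following is the standard analysis [4, 5], with its constant kept.

**Proposition 1.** *After $t$ rounds of (1), the empirical distributions of the samples fail to be an $\varepsilon$-NE with probability at most $(ne^{-tC(\varepsilon)})^2$.*

*Proof.* Let $Z_t=\sum_{x,y}\exp\big(\lambda\sum_{s<t}(A_{xy_s}-A_{x_sy})\big)$. Applying (2) with $v=\mu_s^\top A\nu_s$ in each round gives $\mathbb EZ_t\le n^2e^{t(\lambda\varepsilon-2C(\varepsilon))}$. Since $Z_t\ge e^{\lambda t\operatorname{gap}}$, Markov's inequality finishes the proof. ∎

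Thus $(1+o(1))T$ rounds suffice.

### 2.2 A Cost Model for Sampling-Based Algorithms

An algorithm may use unlimited computation, memory and randomness. It accesses $A$ through three kinds of *operations*.

- An **entry query** returns $A_{xy}$ and costs $1$.
- A **row call of width $k$** names columns $y_1,\dots,y_k$ and arbitrary functions $h_x:[0,1]^k\to\mathbb R$, one for each row. It returns the first row maximizing $h_x(A_{xy_1},\dots,A_{xy_k})$, and costs $\max(k,1)$.
- A **column call** is defined symmetrically.

The algorithm is *$\varepsilon$-correct* if, on every game, it returns an $\varepsilon$-NE with probability at least $2/3$. Its *cost* is the worst-case total cost of its operations.

By adding Gumbel noise to the scores, a call can sample exactly from the law proportional to $e^{h_x}$. Calls therefore include Gibbs sampling with any prior and temperature, nonlinear losses, proximal terms around a warm start, and exact or perturbed best responses. The pricing is generous, since a global search over all $n$ candidates costs as much as evaluating one candidate against the named opponents. What the model excludes is a sampler that carries a table of all $n$ scores from one call to the next.

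A **Gibbs call** is the special case that returns $x$ with probability proportional to $\exp(\sum_j\lambda_jA_{xy_j})$, for any real weights $\lambda_j$, and likewise for columns. The scheme (1) uses only Gibbs calls and costs $(1+o(1))T^2$, in agreement with the accounting of [1]. This raises the question:

> *Can a better summary of the history bring the cost below order $T^2$? What is lost if each call may involve only $k$ opponents?*

The next section answers both parts.

## 3 The Cost of Sampling-Based Equilibrium Computation

### 3.1 The Quadratic Cost Is Necessary

**Theorem 2 (Many Wide Calls).** *Let $0<\kappa<1$ and $0<b<2\kappa(1-\sqrt\kappa)^2$. There is $\eta>0$ such that the following holds for all large $n$ and all $n^{-\eta}\le\varepsilon\le\eta$. For every $\varepsilon$-correct algorithm of cost at most $n^{5\eta}$, there is a game in $\{0,1\}^{n\times n}$ on which, with probability at least $1/2$, it makes at least $bT$ calls of width greater than $\kappa T$.*

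*In particular, for an absolute constant $\eta$ and the same range of $n$ and $\varepsilon$, every $\varepsilon$-correct algorithm has cost at least $T^2/23$.*

The proof is in Appendix B. The hard game gives each player a small set of slightly superior actions. A narrow call cannot tell them from ordinary actions that happen to do well against the named opponents. A wide call reveals at most one of them, and an equilibrium needs order $T$.

*Remark.* Since $\kappa$ may be arbitrarily close to $1$, the width $T$ is a sharp threshold as $\varepsilon\to0$. Just above it, $O(T)$ calls suffice. Just below it, the cost is at least a power of $n$.

### 3.2 The Exact Price of Narrow Calls

For Gibbs calls we can identify that power. Let $N(n,k,\varepsilon)$ be the least worst-case number of operations of an $\varepsilon$-correct algorithm that uses entry queries and Gibbs calls of width at most $k$.

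**Theorem 3 (Trade-off).** *Let $n\ge2$, $k\ge1$, $0<\varepsilon\le1/2$, and $\Lambda=ne^{-kC(\varepsilon)}$.*

1. *If $\Lambda\ge100k^6\log n$, then $N(n,k,\varepsilon)\ge\Lambda/(40k^4)$.*
2. *Algorithm 1 gives $N(n,k,\varepsilon)\le(1+\Lambda)\cdot\operatorname{poly}(k,\log n,1/\varepsilon)$.*

*Consequently, if $\varepsilon\ge n^{-o(1)}$ and $k/T\to\kappa\in[0,1]$, then $N(n,k,\varepsilon)=n^{1-\kappa+o(1)}$.*

At the exponential scale, each additional opponent divides the work by $e^{C(\varepsilon)}$.

> **Algorithm 1: Pooled Mirror Descent**
>
> **Input:** width $k$, number of epochs $R$, batch size $m$, tolerance $\delta$. Start with empty pools of rows and columns.
>
> For each of the $R$ epochs, clear the history but keep the pools. For $t=0,\dots,k$:
>
> 1. Define $\mu_t,\nu_t$ by (1) from the history of this epoch. Add $m$ samples from each to the pools.
> 2. If $t<k$, use entry queries to compute a $\delta$-NE $(\mu'_t,\nu'_t)$ of the game restricted to the pools. Append $x_t\sim\mu'_t$ and $y_t\sim\nu'_t$ to the history.
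>
> **Return** the empirical distributions of all $Rk$ appended rows and columns.

An epoch is too short to defend against every action. However, an action that exploits the epoch has Gibbs probability at least about $1/\Lambda$ at its end. That action joins the pool, and all later epochs defend against it. The proof of Theorem 3 is in Appendix C.

## 4 From Matrices to Networks

Section 4.1 transfers the lower bounds to continuous parameters. Section 4.2 gives a class of games in which one averaged network is enough.

### 4.1 Smooth Games

Let $f(w,\theta)\in[0,1]$ be a payoff on two copies of the unit ball of $\mathbb R^d$. An entry query now returns $f$ and its derivatives at a point. A call of width $k$ names $\theta_1,\dots,\theta_k$ and a bounded measurable function $h$. It returns an exact sample from the density proportional to $\exp h(w,f(w,\theta_1),\dots,f(w,\theta_k))$. Calls for the other player are symmetric.

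**Corollary 4.** *There are absolute constants $c,L>0$ such that the following holds for large $d$ and $e^{-cd}\le\varepsilon\le c$. Consider smooth payoffs whose gradient and Hessian have operator norm at most $L$. The optimal cost of finding an $\varepsilon$-NE lies between*
$$c\,d^2/\varepsilon^4\quad\text{and}\quad O\big(d^2\log^2(1/\varepsilon)/\varepsilon^4\big).$$
*If all calls have width at most $c\,d/\varepsilon^2$, the cost is at least $e^{cd}$.*

Mirror-GAN samples against a single opponent, so its calls have width one. On this class it cannot be made correct at subexponential cost by a perfect sampler, a different averaging rule, or a different mixture of its iterates.

*Remark.* Every such $f$ has the form of the Wasserstein GAN objective in [1]. Let the generator output the point $\theta$, and let the discriminator equal $-f(w,\cdot)$ on the ball and vanish at a real data point outside it. The corollary is a worst-case statement and does not concern a particular architecture.

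### 4.2 When Averaging Is Enough

The idealized Mirror-GAN, with temperature $\tau$ and damping $\beta\in(0,1]$, computes the means $\hat w_t,\hat\theta_t$ of the densities proportional to $e^{f(\cdot,\theta_t)/\tau}$ and $e^{-f(w_t,\cdot)/\tau}$. It then sets
$$(w_{t+1},\theta_{t+1})=(1-\beta)(w_t,\theta_t)+\beta(\hat w_t,\hat\theta_t).$$
A smoothed form of the Lyapunov argument of Hofbauer and Sorin [17] gives the following.

**Proposition 5.** *Let $f$ be a continuous $[0,1]$-valued payoff on two convex bodies in $\mathbb R^d$, concave in $w$ and convex in $\theta$. For every $r\in(0,1)$,*
$$\operatorname{gap}(w_t,\theta_t)\le e^{-\beta t}+\beta/\tau+2r+2d\tau\log(1/r).$$
*Hence, for suitable $\tau$ and $\beta$, the last iterate is an $\varepsilon$-NE after $O(d\log^2(2/\varepsilon)/\varepsilon^2)$ steps.*

Both results of this section are proved in Appendix D.

## 5 Conclusions

In general games, the quadratic cost observed in [1] is inherent in the reduction to sampling. MD is optimal up to a constant in total cost, and asymptotically optimal in the number of opponents per call. A shortcut such as averaging must therefore exploit structure, for example convexity. We leave open the optimal constant between $1/23$ and $1$, and the exact exponent below the threshold for calls that are not Gibbs calls.

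## References

[1] Y.-P. Hsieh, C. Liu, V. Cevher. Finding mixed Nash equilibria of generative adversarial networks. arXiv:1811.02002.

[2] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.

[3] R. Lipton, N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

[4] M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.

[5] Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 1999.

[6] P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.

[7] E. Hazan, T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

[8] N. Agarwal, A. Gonen, E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.

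[9] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[10] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

[11] J. Schneider, K. Vodrahalli. Online learning with bounded recall. *ICML*, 2024.

[12] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

[13] S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory*, 1973.

[14] M. Dyer, Z. Füredi, C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Struct. Algorithms*, 1992.

[15] H. B. McMahan, G. Gordon, A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.

[16] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

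[17] J. Hofbauer, S. Sorin. Best response dynamics for continuous zero-sum games. *Discrete Contin. Dyn. Syst. B*, 2006.

## A Two Tools for the Lower Bounds

### A.1 Half-Spaces of the Cube

**Lemma 6.** *Let $X_1,\dots,X_s$ be independent Bernoulli$(a)$ variables. For every $\lambda\in\mathbb R^s$ and every integer $0\le j\le s$,*
$$\mathbb P\Big(\sum_i\lambda_iX_i\ge\frac js\sum_i\lambda_i\Big)\ge\frac1s\,\mathbb P\Big(\sum_iX_i=j\Big)\ge\frac{e^{-s\,\mathrm{kl}(j/s\|a)}}{s(s+1)} .$$

*Proof.* The $s$ cyclic shifts of a vector with $j$ ones average to $(j/s)\mathbf 1$. Hence every cyclic orbit of such vectors meets the half-space. Orbits have size at most $s$, and all vectors with $j$ ones are equally likely, which proves the first inequality. The second is the standard lower bound on the probability of a type class. ∎

### A.2 Narrow Calls Do Not Find Hidden Rows

Suppose that the rows of $A$ are independent. Each is *special*, with law $P_1$, with probability $\rho\le1/2$, and otherwise has law $P_0$. Fix $p>1$ and $M\ge1$. A row call is *weak* if the likelihood ratio of the marginals of $P_1$ and $P_0$ on the named columns has $L^p(P_0)$-norm at most $M$.

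A row is *touched* when a row call returns it, or when it is named in an entry query or a column call. An algorithm of cost $Q$ touches at most $Q$ rows.

**Lemma 7.** *For an algorithm of cost at most $Q$, where $Q\ge1$, the expected number of special rows that are first touched by being named or by a weak call is at most $3\rho Mn^{1/p}Q^2$.*

*Proof.* Fix the random choices of the algorithm. For a row $x$, define the *$x$-free run* by barring $x$ from winning any row call. Halt this run when it names $x$, would exceed cost $Q$, or becomes undefined. The $x$-free run depends only on the other rows, and it agrees with the true run until $x$ is first touched.

The event that the $x$-free run names $x$ is independent of the type of $x$, and it implies that the true run touches $x$. So the expected number of special rows first touched by being named is at most $\rho Q$.

Let $F_{x,t}$ be the event that operation $t$ of the $x$-free run is a weak row call that $x$ would win if it were admitted. If $x$ is first touched by a weak call, then some $F_{x,t}$ occurs. Conversely, $F_{x,t}$ implies that the true run touches $x$ at or before operation $t$. Hence $\sum_x\mathbb P(F_{x,t})\le Q$ for each $t$.

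Given the other rows, $F_{x,t}$ depends only on the entries of row $x$ in the columns named by that call. Hölder's and Jensen's inequalities give
$$\mathbb P(x\text{ special},F_{x,t})\le\rho M\,\mathbb P(F_{x,t}\mid x\text{ not special})^{1-1/p}\le\rho M\big(2\mathbb P(F_{x,t})\big)^{1-1/p}.$$
By concavity, the sum over $x$ is at most $\rho Mn^{1/p}(2Q)^{1-1/p}\le2\rho Mn^{1/p}Q$. Sum over $t\le Q$ and add $\rho Q$. ∎

## B Proof of the Quadratic Lower Bound

**Step 1: The Random Game**

Write $\ell=\log n$, so that $T\le2\ell/\varepsilon^2$. The assumption on $b$ says that $u(1-u\sqrt{b/2})>1$ at $u=\kappa^{-1/2}$. By continuity we can fix $1<u<\kappa^{-1/2}$ and $\gamma\in(0,1)$ with
$$u\Big(1-\frac{u\sqrt{b/2+2\gamma}}{1-\gamma}\Big)>1+2\gamma .\tag{3}$$
Fix $p>1$ with $\kappa u^2<p^{-2}$, and set $\zeta=(p-1)^2/(2p^2)$. We take $\eta<\min(\gamma,\zeta)/10$, and small enough for the estimates below. Implicit constants depend only on $\kappa,b,u,\gamma,p$.

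Put $\sigma=u\varepsilon$ and $\rho=n^{\zeta-1}$. Declare each row and each column special independently with probability $\rho$, and call the others ordinary. Let $I_x,J_y$ be the indicators of being special. Given them, draw independent signs $B_{xy}\in\{\pm1\}$ with
$$\mathbb EB_{xy}=\sigma(I_x-J_y),$$
and let $A=(1+B)/2$. The law of $B$ is invariant under $B\mapsto-B^\top$, so statements about rows also hold for columns.

Extend the algorithm as follows. After it outputs $(\mu,\nu)$, draw $m=\lceil4\ell/(\gamma\varepsilon)^2\rceil$ pairs from $\mu\otimes\nu$ and query those entries. Let $(\hat\mu,\hat\nu)$ be their empirical marginals. These are supported on touched actions. By Hoeffding's inequality and a union bound, with high probability
$$\operatorname{gap}(\hat\mu,\hat\nu)\le\operatorname{gap}(\mu,\nu)+\gamma\varepsilon.\tag{4}$$
For large $n$ we have $m\le n^{3\eta}$, and the extended algorithm has cost at most $Q=2n^{5\eta}$.

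**Step 2: Every Special Action Needs Its Own Wide Call**

Condition on the column types. The rows then satisfy the hypotheses of Lemma 7. The $p$-th moment of the likelihood ratio of one entry equals
$$\tfrac12\big[(1+\sigma)^p+(1-\sigma)^p\big]\qquad\text{or}\qquad\tfrac12\big[(1+\sigma)^{1-p}+(1-\sigma)^{1-p}\big],$$
according to whether the column is ordinary or special. Both are $1+p(p-1)\sigma^2/2+O(\sigma^4)$.

For a call of width $k\le\kappa T$ we have $k\sigma^2/2\le\kappa u^2\ell$. Its likelihood ratio therefore has $L^p$-norm at most
$$\exp\big((p-1)\kappa u^2\ell\,(1+O(\varepsilon^2))\big)\le M:=n^{(p-1)/p^2}.$$
Now $\rho Mn^{1/p}=n^{-\zeta}$, so the bound of Lemma 7 is at most $12n^{10\eta-\zeta}=o(1)$. The same holds for columns. With high probability, every special action that is touched was thus first returned by a call of width greater than $\kappa T$.

**Step 3: An Equilibrium Needs Many Special Actions**

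With high probability there are at least $n^\zeta/2$ special columns and at least $n/2$ ordinary ones. Condition on all types, and assume that this holds.

Consider any empirical distribution $\hat\mu$ of $m$ rows that contains $s_0\le bT$ distinct special rows, of total mass $\alpha$. Define
$$s=s_0+\lceil\gamma T\rceil,\qquad r=(1-\gamma)\sqrt{2\ell/s}=O(\varepsilon).$$
We exhibit two replies to $\hat\mu$. With high probability both are available for all such $\hat\mu$ simultaneously.

*A special column.* By Hoeffding's inequality, with high probability every row $x$ has average at most $\sigma(I_x-1)+\gamma\varepsilon$ over the special columns. Then
$$\min_y(\hat\mu^\top B)_y\le\sigma(\alpha-1)+\gamma\varepsilon.\tag{5}$$

*An ordinary column.* Let $j=\lfloor s(1+\sigma-r)/2\rfloor$ and $z=2j/s-1\in(\sigma-r-2/s,\sigma-r]$. The second derivative of $z\mapsto\mathrm{kl}(\frac{1+z}2\|\frac{1+\sigma}2)$ is $1/(1-z^2)$. Taylor's formula gives
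$$s\,\mathrm{kl}\big(\tfrac js\,\big\|\,\tfrac{1+\sigma}2\big)\le(1+O(\varepsilon^2))\,\frac{s(r+2/s)^2}2=(1+O(\varepsilon^2))\big((1-\gamma)^2\ell+O(1)\big)\le(1-\gamma)\ell .$$
Fix $\hat\mu$ and an ordinary column $y$. Apply Lemma 6 to the entries $A_{xy}$ of the special rows, with weights $-\hat\mu(x)$, padded by independent variables of weight zero. It shows that these rows contribute at most $\alpha(\sigma-r)$ to $(\hat\mu^\top B)_y$ with probability at least $n^{\gamma-1}/(s(s+1))$. Independently, the ordinary rows contribute at most $0$ with probability at least $1/2$, by symmetry.

The columns are independent, and $s\le n^{3\eta}$ for large $n$. So the probability that no ordinary column has both properties is at most $\exp(-n^{\gamma-6\eta}/8)$. There are at most $n^m\le\exp(\ell n^{3\eta})$ choices of $\hat\mu$, and $\gamma>10\eta$. Hence, with high probability, all of them satisfy
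$$\min_y(\hat\mu^\top B)_y\le\alpha(\sigma-r).\tag{6}$$

Use (5) if $\alpha\le\sigma/r$. Otherwise $r>\sigma$, and we use (6). In both cases
$$-\min_y(\hat\mu^\top B)_y\ge\sigma\Big(1-\frac\sigma r\Big)-\gamma\varepsilon=\sigma\Big(1-\frac{\sigma}{1-\gamma}\sqrt{\frac s{2\ell}}\Big)-\gamma\varepsilon.\tag{7}$$
By symmetry, $\max_x(B\hat\nu)_x$ obeys the same lower bound, with the corresponding count $s'$ for $\hat\nu$.

**Step 4: Conclusion**

Suppose that the events of Steps 1–3 hold and that the algorithm makes fewer than $bT$ calls of width greater than $\kappa T$. By Step 2, $\hat\mu$ and $\hat\nu$ together contain fewer than $bT$ special actions. Therefore
$$\frac{s+s'}2\le\Big(\frac b2+2\gamma\Big)T\le\Big(\frac b2+2\gamma\Big)\frac{2\ell}{\varepsilon^2}.$$
The gap in $A$ is half the gap in $B$. By (7), the concavity of the square root, and (3),
$$\operatorname{gap}(\hat\mu,\hat\nu)\ge u\varepsilon\Big(1-\frac{u\sqrt{b/2+2\gamma}}{1-\gamma}\Big)-\gamma\varepsilon>(1+\gamma)\varepsilon .$$
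By (4), the output is not an $\varepsilon$-NE. An $\varepsilon$-correct algorithm therefore makes at least $bT$ wide calls with probability at least $2/3-o(1)$. Averaging over $A$ gives a fixed game with this property.

For the last assertion, take $\kappa=4/9$ and $b$ just below $8/81$. Since $32/729>1/23$, we can ensure $\kappa b>1/23$. An algorithm of cost at most $n^{5\eta}$ then has cost at least $\kappa bT^2$. Any other algorithm has cost greater than $n^{5\eta}$, which exceeds $T^2$ for large $n$. ∎

## C Proof of the Trade-off

Throughout this appendix, $C=C(\varepsilon)$.

### C.1 Lower Bound

Let $j_0=\lfloor k(1+\varepsilon)/2\rfloor$, $j=\min(k,j_0+2)$ and $a=j/k$. Then
$$2a-1\ge\varepsilon+\min(1/2,2/k)>\varepsilon+20/n,\tag{8}$$
because $n\ge\Lambda\ge100k^6\log2$.

We have $2^{-k}\binom k{j_0}\ge e^{-kC}/(k+1)$. This is the type-class bound if $j_0\ge k/2$, and otherwise $\binom k{j_0}$ is a largest binomial coefficient. Passing from $j_0$ to $j$ loses a factor of at most $k^2$. Thus $\pi:=2^{-k}\binom kj/k$ satisfies
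$$n\pi\ge\Lambda/(2k^4)\ge50k^2\log n .$$

**A background matrix.** There is $A^0\in\{0,1\}^{n\times n}$ with the following two properties.

- For all distinct $y_1,\dots,y_k$ and all $\lambda\in\mathbb R^k$, at least $n\pi/2$ rows $x$ satisfy $\sum_i\lambda_iA^0_{xy_i}\ge a\sum_i\lambda_i$.
- The same holds with rows and columns exchanged and with $1-a$ in place of $a$.

To see this, draw $A^0$ uniformly. By Lemma 6 and the Chernoff bound, each individual requirement fails with probability at most $e^{-n\pi/8}$. Half-spaces through a fixed point of $\mathbb R^k$ have VC dimension at most $k$. By Sauer's lemma they cut out at most $2^{k(k+1)}$ subsets of $\{0,1\}^k$. The total failure probability is at most $2n^k2^{k(k+1)}e^{-n\pi/8}<1$.

**The hidden actions.** Choose $x^*$ and $y^*$ uniformly and independently. Obtain $A$ from $A^0$ by filling row $x^*$ with $a$ and column $y^*$ with $1-a$, and setting $A_{x^*y^*}=1/2$. Every pair of strategies satisfies
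$$\operatorname{gap}(\mu,\nu)\ge(A\nu)_{x^*}-(\mu^\top A)_{y^*}=(2a-1)\Big(1-\frac{\mu(x^*)+\nu(y^*)}2\Big).\tag{9}$$

Couple the runs of an algorithm on $A^0$ and on $A$, using a maximal coupling at each operation. The run on $A^0$ is independent of $(x^*,y^*)$.

Consider a row call of that run. It names $y^*$ with probability at most $k/n$. If it does not, the Gibbs weights for the two matrices differ only at $x^*$. The total variation distance is then at most the sum of the two probabilities of $x^*$. Under $A^0$ this probability averages to $1/n$. Under $A$, at least $n\pi/2$ rows have weight no smaller than that of $x^*$, so it is at most $2/(n\pi)$. Here repeated columns are merged, and narrower calls are padded with zero weights.

Column calls are symmetric, and an entry query meets $x^*$ or $y^*$ with probability at most $2/n$. Since $\pi\le1/k$, each operation separates the runs with probability at most $4/(n\pi)$.

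With at most $n\pi/20$ operations, the runs agree with probability at least $4/5$. By Markov's inequality, the output on $A^0$ has $(\mu(x^*)+\nu(y^*))/2\le20/n$ with probability at least $19/20$. By (8) and (9), the algorithm fails on $A$ with probability at least $3/4$. Hence $N(n,k,\varepsilon)\ge n\pi/20\ge\Lambda/(40k^4)$. ∎

### C.2 Upper Bound

Since $\varepsilon\le1/2$, we have $\lambda\le\min(\log3,8\varepsilon/3)$. On $[0,1]$, the functions $\psi_\pm$ are monotone and $2\lambda$-Lipschitz, and $\psi_\pm(v)\ge\pm\lambda v$. For a large absolute constant $K$, set
$$\delta=\frac{C}{8\lambda k}\ge\frac{\varepsilon}{48k},\qquad R=\Big\lceil\frac{K\log n}{\delta^2}\Big\rceil,\qquad m=\big\lceil K(\Lambda+\delta^{-2})\log(nRk)\big\rceil .$$

Solve each pool game by Proposition 1, whose proof also applies to rectangular submatrices, computing all the weights explicitly. This reads one row and one column of the pool game in each of $O(\delta^{-2}\log(nRk))$ rounds. Each pool has at most $R(k+1)m$ elements. The total number of operations is therefore $(1+\Lambda)\operatorname{poly}(k,\log n,1/\varepsilon)$, and all calls have width at most $k$.

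For each of the $Rk$ steps with $t<k$, define
$$v_t=\mu_t'^\top A\nu'_t,\qquad\Delta_t=\log\sum_x\mu_t(x)e^{\lambda A_{xy_t}}\in[0,\lambda].$$
Let $\mathbb E_t$ denote expectation given everything before $x_t$ and $y_t$ are drawn. With probability at least $2/3$, the following statements and their column analogues hold in all epochs.

- **(a)** Every pool game is solved with gap at most $\delta$.
- **(b)** Every row with $\mu_k(x)>e^{(k-1)C}/n$ is sampled at step $k$.
- **(c)** At each step and for every column $y$, the average of $A_{xy}$ over the $m$ sampled rows is within $\delta$ of $(\mu_t^\top A)_y$.
- **(d)** Along the $Rk$ steps, all partial sums of $\Delta_t-\mathbb E_t\Delta_t$ are at most $\lambda\delta Rk$ in absolute value. So are those of $\lambda(A_{xy_t}-\mathbb E_tA_{xy_t})$, for every $x$.

Indeed, (a) is Proposition 1, and (b) is a union bound using $e^{(k-1)C}/n\ge1/(2\Lambda)$. Statement (c) follows from Hoeffding's inequality, and (d) from the maximal Azuma inequality.

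By (a), every pooled row has $(A\nu'_t)_x\le v_t+\delta$. By (c), it follows that $\mu_t^\top A\nu'_t\le v_t+2\delta$. Jensen's inequality then gives
$$\mathbb E_t\Delta_t\le\psi_+(\mu_t^\top A\nu'_t)\le\psi_+(v_t)+4\lambda\delta.\tag{10}$$

Fix a row $x$, and split the epochs into three consecutive groups, some of which may be empty.

*Epochs that end with $x$ outside the pool.* The normalizing constant of $\mu_k$ is $n\exp(\sum_{t<k}\Delta_t)$. By (b),
$$\lambda\sum_{t<k}A_{xy_t}=\log(n\mu_k(x))+\sum_{t<k}\Delta_t\le(k-1)C+\sum_{t<k}\Delta_t .$$

*The epoch in which $x$ enters the pool.* Here we use only $\lambda A_{xy_t}\le\psi_+(v_t)+\lambda$. The total excess is at most $\lambda k\le\lambda\delta Rk$.

*Later epochs.* Here $\lambda\mathbb E_tA_{xy_t}\le\lambda(v_t+\delta)\le\psi_+(v_t)+\lambda\delta$.

Now sum over all steps and use (10). By (d), the fluctuations contribute at most $\lambda\delta Rk$ in the first group and $2\lambda\delta Rk$ in the third. We obtain
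$$\lambda\sum A_{xy_t}\le\sum\psi_+(v_t)+R(k-1)C+8\lambda\delta Rk .$$
The same argument gives, for every column $y$,
$$-\lambda\sum A_{x_ty}\le\sum\psi_-(v_t)+R(k-1)C+8\lambda\delta Rk .$$
Add the two inequalities, apply (2), and divide by $\lambda Rk$. The output satisfies
$$\operatorname{gap}\le\varepsilon-\frac{2C}{\lambda k}+16\delta=\varepsilon .\qquad∎$$

## D Proofs for Continuous Games

### D.1 Proof of Corollary 4

*Lower bounds.* By a volume argument, the ball of radius $1/2$ contains $n=2^d$ points $c_x$ at mutual distances at least $1/4$. Partition the unit ball into their Voronoi cells. Let $\phi_x(w)=\phi(|w-c_x|)$, where $\phi$ is a fixed smooth $[0,1]$-valued function that equals $1$ near $0$ and vanishes beyond $1/10$. Given a matrix $A$, define
$$f(w,\theta)=\frac12\Big(1+\sum_x\phi_x(w)-\sum_y\phi_y(\theta)+\sum_{x,y}\phi_x(w)\phi_y(\theta)A_{xy}\Big).$$
The bumps have disjoint supports. Hence $f\in[0,1]$, and its gradient and Hessian are bounded by an absolute constant.

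Moving $w$ to the center of its cell cannot decrease $f$, and moving $\theta$ to its center cannot increase $f$. Also $f(c_x,c_y)=(1+A_{xy})/2$. Rounding to the centers therefore turns an $\varepsilon$-NE of $f$ into a $2\varepsilon$-NE of $A$.

On the product of cells $x$ and $y$, the payoff depends on $A$ only through $A_{xy}$. An entry query to $f$ is thus simulated by one entry query to $A$.

For a call naming $\theta_1,\dots,\theta_k$, let $y_1,\dots,y_k$ be their cells. Let $h_x$ be the logarithm of the integral of the unnormalized density over cell $x$, plus independent Gumbel noise. This is a known function of $A_{xy_1},\dots,A_{xy_k}$. One row call then samples the cell, and $k$ entry queries reveal the density inside it.

The simulation preserves widths and at most doubles the cost. Both lower bounds follow from Theorem 2 with $n=2^d$ and accuracy $2\varepsilon$.

*Upper bound.* Run (1) with respect to the uniform probability measures, with $\lambda=2\operatorname{artanh}(\varepsilon/2)$, and define $Z_t$ by integrals. Put $r=\varepsilon/(8L)$. Shrinking each ball by the factor $r$ towards a best reply shows that $Z_t\ge r^{2d}e^{\lambda t(\operatorname{gap}-\varepsilon/2)}$. As in Proposition 1, the failure probability is at most $r^{-2d}e^{-2tC(\varepsilon/2)}$. So $t=O(d\log(1/\varepsilon)/\varepsilon^2)$ rounds suffice, at cost $O(t^2)$. ∎

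### D.2 Proof of Proposition 5

All integrals are with respect to uniform probability measures. Define
$$U_t=\tau\log\int e^{f(w,\theta_t)/\tau}\,\mathrm dw,\qquad V_t=\tau\log\int e^{-f(w_t,\theta)/\tau}\,\mathrm d\theta ,$$
and let $\mu_t\propto e^{f(\cdot,\theta_t)/\tau}$. Convexity in $\theta$ gives
$$f(\cdot,\theta_{t+1})\le f(\cdot,\theta_t)+\beta\big(f(\cdot,\hat\theta_t)-f(\cdot,\theta_t)\big).$$
By Hoeffding's lemma,
$$U_{t+1}\le U_t+\beta\,\mathbb E_{\mu_t}\big[f(\cdot,\hat\theta_t)-f(\cdot,\theta_t)\big]+\frac{\beta^2}{2\tau}.$$
Concavity in $w$ gives $\mathbb E_{\mu_t}f(\cdot,\hat\theta_t)\le f(\hat w_t,\hat\theta_t)$. Nonnegativity of relative entropy gives $\mathbb E_{\mu_t}f(\cdot,\theta_t)\ge U_t$. Therefore
$$U_{t+1}\le(1-\beta)U_t+\beta f(\hat w_t,\hat\theta_t)+\frac{\beta^2}{2\tau}.$$
The same inequality holds for $V_t$ with $-f(\hat w_t,\hat\theta_t)$. Adding the two and using $U_0+V_0\le1$ yields $U_t+V_t\le e^{-\beta t}+\beta/\tau$.

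Finally, shrink each body by the factor $r$ towards a best reply. The shrunken body has measure $r^d$. By concavity or convexity, the payoff on it is within $r$ of the optimum. Hence
$$U_t+V_t\ge\operatorname{gap}(w_t,\theta_t)-2r-2d\tau\log(1/r),$$
which proves the bound. For the last assertion take $r=\varepsilon/8$, $\tau=\varepsilon/(8d\log(8/\varepsilon))$, $\beta=\varepsilon\tau/4$ and $t\ge\beta^{-1}\log(4/\varepsilon)$. ∎
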